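# One Hop of Channel State Information Is Nearly as Good as Any Fixed Number in Worst-Case Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to $\log\log$ factors, how much a wireless network can lose when current channel states travel only $r\ge1$ hops. Interference is described by a conflict graph of degree at most $\Delta$, and fading is independent across terminals and time slots. Terminals share randomness and know the topology and the channel statistics. One exchange of short messages between interfering terminals attains the entire rate and power region of global channel knowledge within a factor $O(\log^2\Delta/\log\log\Delta)$. Conversely, there are networks with $n$ links, with dependent outgoing channels at each terminal, in which every policy with $r\le\log n/(7\log\Delta)$ loses a factor $\Omega(\log^2\Delta/(\log\log\Delta)^3)$. For the sum throughput of independent unit rate on-off links, the exponent drops from two to one. A carrier sensing rule with $\Delta+1$ minislots loses $O(\log\Delta)$, and on some networks every policy in the same range of $r$ loses $\Omega(\log\Delta/(\log\log\Delta)^2)$.**

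***Index Terms*—Channel state information, cross-layer design, distributed scheduling, expander codes, wireless networking.**

## I. Introduction

Fading is a resource for a wireless network that can observe it. A scheduler with global channel state information (CSI) activates a heaviest set of compatible links in every slot. Combined with dual updates, this rule yields optimal routes, rates, and powers [2], [3]. However, a channel state expires quickly and can be relayed over only a few hops. Hu and Ribeiro [1] therefore studied multihop networks in which each terminal sees only its own outgoing channels. They solved an approximation of the resulting design problem and left collaboration among terminals for future work. Two questions lie behind this program: how far is the best local network from the global optimum, and how much of the difference can collaboration recover?

We study the worst case over conflict graphs of degree at most $\Delta$. Fading is independent across terminals and slots, and hops are counted between interfering terminals. A policy may use shared randomness, channel statistics, unlimited computation, and all current channels within $r$ hops. We prove the following.

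i) With $r=1$, every network attains its global rate and power region within a factor $O(\log^2\Delta/\log\log\Delta)$.

ii) Some networks with $n$ links lose a factor $\Omega(\log^2\Delta/(\log\log\Delta)^3)$ for all $r\le\log n/(7\log\Delta)$. In these networks the outgoing channels of a terminal are dependent.

iii) For the sum throughput of independent unit rate on-off links, a carrier sensing rule with $r=\Delta$ loses $O(\log\Delta)$. Some such networks lose $\Omega(\log\Delta/(\log\log\Delta)^2)$ for all $r\le\log n/(7\log\Delta)$. They can be realized in the collision model of [1] with Rayleigh fading.

The worst-case loss of the region is thus $(\log\Delta)^{2+o(1)}$ for every fixed $r\ge1$. No number of hops that is independent of the network size secures a constant fraction of the optimum as $\Delta$ grows.

Local CSI is well understood on a single collision channel [4], and threshold policies were extended to general topologies in [5]. For general interference with fading, there are guarantees for greedy scheduling [6], carrier sensing at a limited rate [7], and learning based access [8]. These depend on channel statistics or on graph parameters, such as local pooling factors and chromatic numbers, that can make the loss polynomial in $\Delta$. Graph neural networks [9] parameterize policies whose range is set by their depth. The converses in ii) and iii) apply to them for every choice of parameters.

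The closest setting in distributed computing is the supported model, where the graph is known in advance and the input is a subgraph. There, independent sets cannot be approximated within $o(\Delta/\log\Delta)$ in $o(\log_\Delta n)$ rounds [10]; see also [11]. Those inputs are adversarial, and i) shows that independent inputs change the answer exponentially. Local algorithms on random graphs lose a constant factor [12], [13], but they do not know the graph in advance. Prophet inequalities [14]–[16] have independent inputs and factors polylogarithmic in $n$, but their decisions are sequential and each sees all earlier ones.

This paper builds on several known tools. The algorithm for i) reveals a small sample of an optimal schedule, as in the pinning lemma [17], [18] and the graph container method [19]. The converses combine the conflict graphs of [20], expander codes [21], and an interpolation of the kind used in [12]. They are related to the impossibility of sampling good codes with shallow circuits [22]. Layers of geometrically decreasing weight, and priority for heavy items, appear in [14] and [16]. We first define the price of locality (Section II) and describe the algorithms (Section III). We then prove the guarantees and the converses (Section IV) and close with the remaining questions (Section V).

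## II. Problem Formulation

Consider $J$ terminals $i\in\mathcal V$ and $n$ links $e\in\mathcal E$. Terminal $i$ transmits on the links in $\mathcal E_i$, and these sets partition $\mathcal E$. Interference is described by a conflict graph on $\mathcal E$ of degree at most $\Delta$, in which links of the same terminal are adjacent. A transmission succeeds if and only if no conflicting link is in use. Two terminals are *neighbors* if they own conflicting links. Hops are counted in this neighbor graph, whose degree is at most $d:=\Delta(\Delta+1)$.

Time is slotted. Link $e$ has gain $h_e$, and $\mathbf h_i:=\{h_e:e\in\mathcal E_i\}$ is the state of terminal $i$. States are independent across terminals and independent and identically distributed across slots. The entries of one state may have any joint distribution.

A successful transmission with power $p\in[0,p_e^{\max}]$ delivers $C_e(h_ep)$. The function $C_e$ is nonnegative and nondecreasing, and $\mathbb E[C_e(h_ep_e^{\max})]<\infty$. A *unit rate on-off link* delivers one unit at peak power when its channel is on, and nothing when it is off.

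To recover the collision model of [1], declare two links in conflict when either would destroy the other. A connectivity graph of degree $\Delta_c$ gives $\Delta\le2\Delta_c(\Delta_c+1)$, and neighbors are at most two radio hops apart. One-sided collisions do not affect our results, because successful links are conflict free in both models and our algorithms never collide.

Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. The symbols $O$ and $\Omega$ hide absolute constants. We assume that $\Delta$ exceeds a large absolute constant.

### A. Local Operating Points

A policy selects transmissions and powers from the current states $\mathbf h$ and a shared random variable $\omega$ independent of $\mathbf h$. It is *$r$-local* if the action of each terminal depends only on $\omega$ and the states within $r$ hops. Past channels, queue lengths, and Lagrange multipliers of the whole network may be included in $\omega$. In each slot, the algorithm of [1] is therefore 0-local.

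An operating point $(\mathbf c,\mathbf p)$ is achievable if some policy delivers expected rate at least $c_e$ on every link and uses expected power at most $p_i$ at every terminal. Let $\mathcal R_r$ be the closure of the set of points achievable by $r$-local policies, and let $\mathcal R_\infty$ be the corresponding set with global CSI. These sets are convex because $\omega$ permits time sharing. The *price of locality* is

$$\rho_r:=\inf\{\rho\ge1:\ \rho^{-1}\mathcal R_\infty\subseteq\mathcal R_r\}.\tag{1}$$

Flow conservation and link capacity constraints are homogeneous. Hence multihop traffic that is supportable with global CSI remains supportable on the same routes after division by $\rho_r$.

### B. Reduction to Link Weights

Let $W_e\ge0$ be an integrable function of the state of the terminal that owns $e$. Define

$$\mathsf G:=\mathbb E\Big[\max_{\mathcal I\text{ conflict free}}\ \sum_{e\in\mathcal I}W_e\Big].\tag{2}$$

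*Lemma 1:* Suppose that for all such weights some $r$-local rule selects a conflict free set of expected weight at least $\mathsf G/\rho$. Then $\rho_r\le\rho$.

*Proof:* Suppose that $(\mathbf c,\mathbf p)\in\mathcal R_\infty$ and $(\mathbf c,\mathbf p)/\rho\notin\mathcal R_r$. Separation gives nonnegative vectors $\boldsymbol\alpha,\boldsymbol\xi$ such that $(\boldsymbol\alpha^T\mathbf c-\boldsymbol\xi^T\mathbf p)/\rho$ exceeds the supremum of the same functional on $\mathcal R_r$.

For $e\in\mathcal E_i$, put $W_e:=\sup_p[\alpha_eC_e(h_ep)-\xi_ip]$. Then $\boldsymbol\alpha^T\mathbf c-\boldsymbol\xi^T\mathbf p\le\mathsf G$. The assumed rule, used with nearly maximizing powers, shows that the supremum on $\mathcal R_r$ is at least $\mathsf G/\rho$. This is a contradiction. ∎

## III. Distributed Scheduling Algorithms

Sections III-A to III-C construct a 1-local rule for given weights. Section III-D gives a separate rule for on-off links.

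### A. Weight Levels

Put $W_i^*:=\max_{e\in\mathcal E_i}W_e$ and $\bar w_i:=2d\,\mathbb E[W_i^*]$. The neighbor graph can be colored with $d+1$ colors, and the terminals of one color can use their best links simultaneously. Therefore

$$\sum_i\bar w_i\le2d(d+1)\mathsf G.\tag{3}$$

Unusually large weights are easy to collect. Let terminal $i$ announce itself when $W_i^*>\bar w_i$, and use its best link if it has announced and no neighbor has. By Markov's inequality, each neighbor announces with probability at most $1/(2d)$. This rule thus earns at least half of $\sum_i\mathbb E[W_i^*\mathbb I\{W_i^*>\bar w_i\}]$. If that sum is at least $\mathsf G/4$, we use this rule and earn $\mathsf G/8$.

Otherwise, set to zero the weights of terminal $i$ that lie above $\bar w_i$ or below $\bar w_i/(8d(d+1))$. Each operation lowers (2) by at most $\mathsf G/4$, the second by (3). Round the remaining weights down to powers of two. The new weights $\tilde W_e$ have optimum $\tilde{\mathsf G}\ge\mathsf G/4$.

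A *mode* is a pair $b=(e,k)$ such that $w_b:=2^k$ is a possible value of $\tilde W_e$. We call $k$ its *level*. There are finitely many modes, and by (3),

$$\sum_bw_b\le2(\Delta+1)\sum_i\bar w_i\le\Delta^6\tilde{\mathsf G}.\tag{4}$$

### B. Shared Randomness

Fix an optimal schedule for $\tilde W$ as a function of $\mathbf h$. For $b=(e,k)$, let $Z_b$ indicate that $e$ is scheduled and $\tilde W_e=2^k$. Let $X_{ik}$ be the mode of level $k$ at terminal $i$ that has $Z_b=1$, or $0$ if there is none. Set

$$L:=\log\Delta,\qquad \theta:=1/\lceil56L/\log L\rceil,\qquad\kappa:=28L/\theta.\tag{5}$$

After adding idle terminals, we may assume that $T:=\theta J$ is an integer.

For each level $k$, draw terminals $i_{k1},\dots,i_{kT}$ and an index $\tau_k\in\{0,\dots,T-1\}$, all uniformly and independently. Denote these draws by $U$. List the variables $X_{i_{kj},k}$ in decreasing order of $k$ and, within a level, in increasing order of $j$.

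Let $S_k$ consist of $U$, all list entries of levels above $k$, and the first $\tau_k$ entries of level $k$. Note that $S_{k'}$ determines $S_k$ whenever $k'\le k$. The shared randomness is a sample $(s_k)_k$ of $(S_k)_k$, generated from an independent copy of the channels, such as an old or simulated slot.

### C. Message Passing

Define the likelihood ratio

$$f_{ik}(h\mid s):=\Pr[S_k=s\mid\mathbf h_i=h]\,/\Pr[S_k=s].$$

Terminal $i$ observes its current state $h$ and proceeds in three steps.

1) Independently for each level $k$, it nominates at most one of its modes of that level. Mode $b$ is nominated with probability

$$\frac{f_{ik}(h\mid s_k)}{\kappa}\ \mathbb I\{f_{ik}(h\mid s_k)\le\kappa\}\ \Pr[Z_b=1\mid\mathbf h_i=h,\ S_k=s_k].\tag{6}$$

2) It announces its nominations to its neighbors. A nomination is *overruled* if a neighbor nominates a conflicting link at the same or a higher level.

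3) It transmits on the link of its heaviest nomination that is not overruled, if there is one.

The probabilities in (6) sum to at most one at each level. A nominated mode $(e,k)$ almost surely has current weight $\tilde W_e=2^k$. The priority rule in step 2) prevents collisions.

### D. Carrier Sensing

For independent on-off links, consider the following version of the Glauber dynamics used in [23] and [24]. Color the conflict graph with $\Delta+1$ colors, and begin each slot with one minislot per color. Every link keeps a reservation bit from slot to slot, initially clear.

In its minislot, a link first clears its bit. If its channel is on and no conflicting link holds a reservation, it then sets the bit with probability $1/2$. After the last minislot, the links with reservations transmit. This rule is $\Delta$-local and needs no channel statistics.

## IV. Achievability and Converse

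Our main result bounds the price of locality from both sides.

*Theorem 1:* Consider the model of Section II.

i) **Achievability.** Every network has $\rho_1=O(\log^2\Delta/\log\log\Delta)$.

ii) **Converse.** There are arbitrarily large networks of unit rate on-off links, with conflict degree at most $\Delta$ and dependent channels within terminals, in which

$$\rho_r=\Omega\!\left(\frac{\log^2\Delta}{(\log\log\Delta)^3}\right)\qquad\text{for all } r\le\frac{\log n}{7\log\Delta}.\tag{7}$$

*Theorem 2:* Consider networks of mutually independent unit rate on-off links. Let $\mathsf G$ be the largest sum throughput with global CSI.

i) **Achievability.** The rule of Section III-D has long run sum throughput at least $\mathsf G/[4\log(10(\Delta+1))]$.

ii) **Converse.** There are arbitrarily large such networks in which every $r$-local policy with $r\le\log n/(7\log\Delta)$ has sum throughput $O(\mathsf G(\log\log\Delta)^2/\log\Delta)$. They can be realized in the collision model of [1] with independent Rayleigh fading.

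Both converses hold for every fixed $\omega$, so they apply slot by slot to adaptive algorithms. Theorem 1 compares worst cases; additional hops may help considerably on a particular network. Part i) makes no claim about the cost of computing (6).

*Remark 1:* Theorem 1 i) extends to reciprocal channels $h_{ij}=h_{ji}$ that are independent across pairs of terminals, a case set aside in [1]. Use $\omega$ to label terminals as senders or receivers by fair coins, and keep only links from senders to receivers. The retained states are independent across senders. Each link is retained with probability $1/4$, so the bound grows by at most a factor of four.

*Remark 2:* For fixed $\Delta$, the range of $r$ in (7) has the best possible order. For every fixed $\varepsilon\in(0,1)$, a graph on $J$ vertices has a random vertex subset that contains each vertex with probability at least $1-\varepsilon$ and whose components have diameter $O_\varepsilon(\log J)$ in the original graph [25]. Scheduling each component optimally gives $\rho_r\le1/(1-\varepsilon)$ for some $r=O_\varepsilon(\log n)$.

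### A. Proof of Theorem 1 i)

By Lemma 1 and Section III-A, it suffices to show that the protocol of Section III-C earns $\Omega(\tilde{\mathsf G}/\kappa)$.

Put $z_b:=\mathbb E[Z_b]$, so that $\sum_bw_bz_b=\tilde{\mathsf G}$. For every $\zeta\in(0,1)$,

$$H(Z_b)\le z_b\log(1/z_b)+z_b\le z_b\log(1/\zeta)+\zeta.$$

Taking $\zeta=\Delta^{-6}$ and using (4) gives

$$\mathsf H:=\sum_bw_bH(Z_b)\le7L\tilde{\mathsf G}.\tag{8}$$

The next lemma says that the sample removes most dependence within the schedule while revealing little about the channels.

*Lemma 2:* We have

$$\sum_{k,i}I(Z_b;X_{ik}\mid S_k)\le H(Z_b)/\theta\quad\text{for every mode } b,\tag{9}$$

$$\sum_k2^k\sum_iI(\mathbf h_i;S_k)\le2\theta\mathsf H.\tag{10}$$

*Proof:* Given $U$, the information that the whole list carries about $Z_b$ is at most $H(Z_b)$. Expand it by the chain rule. The index $i_{kj}$ is uniform and independent of the channels and the earlier indices. Entry $(k,j)$ therefore contributes $J^{-1}\sum_iI(Z_b;X_{ik}\mid\text{earlier indices and entries})$. Since $\tau_k$ is uniform, the entries of level $k$ together contribute $\theta\sum_iI(Z_b;X_{ik}\mid S_k)$. This proves (9).

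The states $\mathbf h_i$ are independent of each other and of $U$, so

$$\sum_iI(\mathbf h_i;S_k)\le I(\mathbf h;S_k)\le H(S_k\mid U)\le\theta\sum_{k'\ge k}\sum_iH(X_{ik'})\le\theta\sum_{b:\,w_b\ge2^k}H(Z_b).$$

Multiply by $2^k$ and sum over $k$. Since $\sum_{k:\,2^k\le w_b}2^k\le2w_b$, we obtain (10). ∎

Let $b$ be a mode of level $k$ at terminal $i$, and put $x_b:=\Pr[Z_b=1\mid S_k=s_k]$. Integrating (6) over the current state shows that, given the shared sample, $b$ is nominated with probability

$$y_b=\kappa^{-1}\Pr[Z_b=1,\ f_{ik}(\mathbf h_i\mid s_k)\le\kappa\mid S_k=s_k]\le x_b/\kappa.\tag{11}$$

Write $a\succeq b$ if a nomination of mode $a$ would overrule $b$. Given the sample, different terminals nominate independently. The nominations of one terminal have distinct levels, so its heaviest surviving nomination carries at least half of their total surviving weight. The expected weight $\mathsf V$ earned by the protocol thus satisfies

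$$2\mathsf V\ge\sum_bw_b\mathbb E[y_b]-\kappa^{-2}\sum_bw_b\sum_{a\succeq b}\mathbb E[x_ax_b].\tag{12}$$

Consider the first sum. For $f\ge0$,

$$f\log f-f+1\ge(\log\kappa-1)f\,\mathbb I\{f>\kappa\}.$$

Apply this to $f=f_{ik}$ and integrate against the product of the laws of $\mathbf h_i$ and $S_k$. Under their joint law, we obtain

$$\Pr[f_{ik}(\mathbf h_i\mid S_k)>\kappa]\le\frac{I(\mathbf h_i;S_k)}{\log\kappa-1}.$$

Together with (10) and (11), this gives

$$\kappa\sum_bw_b\mathbb E[y_b]\ge\tilde{\mathsf G}-\frac{2\theta\mathsf H}{\log\kappa-1}.\tag{13}$$

For the second sum, fix $b$, another terminal $i$, and a level $k$ at least that of $b$. Let $A$ be the event that the link of $X_{ik}$ conflicts with the link of $b$. By the tower property, the modes $a\succeq b$ at this terminal and level contribute

$$\mathbb E\big[\Pr[A\mid S_k]\,\Pr[Z_b=1\mid S_k]\big].$$

The event $Z_b=1$ excludes $A$. Hence, given $S_k$, the relative entropy between the law of $X_{ik}$ conditioned on $Z_b=1$ and its law without this conditioning is at least $-\log(1-\Pr[A\mid S_k])\ge\Pr[A\mid S_k]$. The contribution is therefore at most $I(Z_b;X_{ik}\mid S_k)$. By (9),

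$$\sum_bw_b\sum_{a\succeq b}\mathbb E[x_ax_b]\le\mathsf H/\theta.\tag{14}$$

Substitute (8), (13), and (14) into (12). Using (5) and $\log\kappa-1\ge\log L$,

$$2\kappa\mathsf V\ge\tilde{\mathsf G}\Big(1-\frac{14\theta L}{\log\kappa-1}-\frac{7L}{\theta\kappa}\Big)\ge\frac{\tilde{\mathsf G}}2.$$

Since $\kappa=O(L^2/\log L)$, the result follows. By (11), a terminal also announces at most $1/\kappa$ modes on average, each described by $O(\log\Delta)$ bits. ∎

### B. Proof of Theorem 2 i)

Let $q_e$ be the probability that link $e$ is on, and put $\lambda_e:=q_e/(2-q_e)\in[q_e/2,q_e]$. The current channel of $e$ is independent of everything used before its minislot. An unblocked link thus reserves with probability $q_e/2=\lambda_e/(1+\lambda_e)$.

This update preserves the distribution $\pi(\mathcal I)\propto\prod_{e\in\mathcal I}\lambda_e$ on conflict free sets. The empty set is reachable from every state in one slot, so $\pi$ is the unique stationary law. At the end of a sweep, all reserved links are on. The long run throughput is therefore $F'(0)$, where $F$ is the convex function

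$$F(u):=\log\sum_{\mathcal I\text{ conflict free}}\exp(u|\mathcal I|)\prod_{e\in\mathcal I}\lambda_e.$$

Let $\alpha$ be the largest size of a conflict free set of on links, so that $\mathsf G=\mathbb E[\alpha]$. Counting the subsets of such a set and applying Jensen's inequality gives

$$F(0)\ge\log\mathbb E\Big[\sum_{\mathcal I\text{ conflict free and on}}2^{-|\mathcal I|}\Big]\ge\log\mathbb E[(3/2)^\alpha]\ge\mathsf G\log(3/2).$$

The coloring shows that $\sum_eq_e\le(\Delta+1)\mathsf G$. With $u:=\log(10(\Delta+1))$, we get $F(-u)\le\exp(-u)\sum_eq_e\le\mathsf G/10$. By convexity,

$$F'(0)\ge\frac{F(0)-F(-u)}u\ge\frac{\mathsf G}{4u}.$$

∎

### C. Networks That Encode Their Channels

Both converses use *bit networks*. Such a network has a set of binary variables and a set of *groups*. Each group has a *scope*, which is a subset of the bits, and a list of admissible assignments to that scope. Every admissible assignment is a unit rate on-off link. Two links conflict if they disagree on a common bit. A group consists either of one terminal or of one terminal per link, and different groups have independent states.

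If scopes have at most $A$ bits and each bit lies in at most $A'$ scopes, the conflict degree is at most $AA'2^A$.

A group is *served* if one of its links is on and used successfully. The links that serve groups agree with each other. They thus define an assignment of all bits, with unspecified bits set to zero. Conversely, given any assignment, all groups on whose scopes it restricts to an on link can be served at once.

We fix $\Delta$ and let the network grow. The numbers of links and groups, and all code lengths $N$, will be of the same order, with constants depending on $\Delta$. Terms $o(\cdot)$ refer to this limit and are uniform over policies and $\omega$.

Fix $\omega$ and an $r$-local policy with $r\le\log n/(7\log\Delta)$. Changing the state of one group affects only links of terminals within $r+2$ hops of a fixed member of that group. Our scopes will have at most $\Delta$ bits. The change therefore alters the served status of at most $M$ groups and the values of at most $M$ bits, where

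$$M:=\Delta^{3r+7}=o(\sqrt N).\tag{15}$$

We call a function of independent inputs *stable* if changing one input changes at most $M$ of its coordinates. By the Efron–Stein inequality [26], counts and Hamming distances formed from stable functions have variance $o(N^2)$. They are thus within $o(N)$ of their means with probability $1-o(1)$, and we say that they *concentrate*.

We use the following form of expander codes [21]. There are absolute constants $d_0$ and $\delta\in(0,1)$ such that, for all large even $N$, there are $N/2$ parity checks on $N$ bits with two properties:

- Every bit lies in $d_0$ checks, and every check has $2d_0$ bits.
- Every word $\mathbf z$ of Hamming weight $|\mathbf z|\le\delta N$ violates at least $|\mathbf z|$ checks.

The second property follows from expansion by a factor $3d_0/4$, which gives at least $|\mathbf z|$ checks that meet the support of $\mathbf z$ exactly once. The resulting code $\mathcal C_N$ has dimension at least $N/2$.

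The converses rest on three arguments.

A1) Checks are distributed among groups so that serving a small fraction of the groups enforces almost all checks.

A2) A stable assignment that satisfies almost all checks is almost constant.

A3) An almost constant assignment rarely selects links that are on.

The next lemma formalizes A2).

*Lemma 3:* Let $\mathbf x(\mathbf h)\in\{0,1\}^N$ be stable and violate $V$ checks of $\mathcal C_N$ in expectation. If $\mathbf h'$ is an independent copy of $\mathbf h$, then

$$\mathbb E|\mathbf x(\mathbf h)\oplus\mathbf x(\mathbf h')|\le4V/\delta+o(N).\tag{16}$$

*Proof:* Obtain $\mathbf h^j$ from $\mathbf h$ by replacing its first $j$ inputs with those of $\mathbf h'$. Put $D_j:=\mathbb E|\mathbf x(\mathbf h)\oplus\mathbf x(\mathbf h^j)|$. Then $D_0=0$ and $|D_{j+1}-D_j|\le M$.

Suppose that $D_j\le\delta N/2+M$. By concentration, the distance is at most $\delta N$ with probability $1-o(1)$. On that event it is at most the number of checks violated by the difference. Each such check is violated by one of the two words. Since $\mathbf h^j$ has the law of $\mathbf h$, we obtain $D_j\le2V+o(N)$.

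If all $D_j$ are below $\delta N/2$, apply this bound to the last index to get (16). Otherwise, apply it to the first index with $D_j\ge\delta N/2$. This gives $N\le4V/\delta+o(N)$, and (16) holds trivially. ∎

### D. Proof of Theorem 2 ii)

Arguments A1)–A3) yield the following network.

*Lemma 4:* For every large $t$ and all sufficiently large $m$, there is a bit network with $m$ groups and $N=2m\lceil2\log_2t\rceil$ bits. Its scopes have at most $2d_0t$ bits, and each bit lies in at most $d_0t$ scopes. Its links are on independently with probability $t^{-2}$. Moreover:

i) With global CSI, at least $m/2$ groups can be served in expectation.

ii) Let an assignment $\mathbf x$ and a set $\mathcal S$ of groups be stable functions of independent inputs that include the group states. Suppose that $\mathbf x$ restricts to an on link for every group in $\mathcal S$. Then $\mathbb E|\mathcal S|=O(m\log^2t/t)$.

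*Proof:* See Appendix A. ∎

Give each link its own terminal. The conflict degree is $\exp(O(t))$, so we may take $t$ to be a small constant multiple of $\log\Delta$. Lemma 4 then gives the required ratio $\Omega(t/\log^2t)$.

To realize this network in the model of [1], also give each link its own receiver. Join the transmitter of $e$ to the receivers of $e$ and of all links in conflict with $e$. The additional edges cause interference but have rate zero. Let each link have Rayleigh fading and a single unit rate transmission mode, whose threshold is met at peak power with probability $t^{-2}$. ∎

### E. Proof of Theorem 1 ii)

We stack many copies of the preceding network at different weights. Each copy loses one logarithmic factor. The second factor arises because serving a light level freezes almost all bits of an array attached to the heavier levels.

For large $t$, set

$$K:=\lceil32\log t\rceil,\quad\nu:=\lfloor t/K^2\rfloor,\quad D:=\lfloor t/K\rfloor,\quad B:=t^4,\quad\tau:=t^{-3}.$$

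Fix a binary linear *inner code* with $K\nu$ message bits, length $\Lambda:=8K\nu$, and distance at least $\Lambda/4$. It exists by the Gilbert–Varshamov bound.

Let $R\to\infty$. Level $k\in\{1,\dots,D\}$ has $m_k:=\nu R_k$ terminals, where $R_k:=B^kR$, and each terminal is a group. Level $k$ has two sets of bits:

- the bits of a copy of the network of Lemma 4 with $m=m_k$;
- an array $\mathbf y_k$ with $2R_k$ rows and $\Lambda$ columns.

The array is intended to have inner codewords as rows and words of $\mathcal C_{2R_k}$ as columns. Choose $R_k$ *information rows*, that is, positions at which words of $\mathcal C_{2R_k}$ take all possible values. Let $\mathcal Q_k$ be the set of all checks on all columns, so that $|\mathcal Q_k|=R_k\Lambda$.

The messages of the information rows contain $Km_k$ bits in total. Each terminal of level $k$ will *own* $K$ of them, and each message bit has one owner. Each terminal of level $k$ will also *carry* at most $K$ checks of $\mathcal Q_j$ for every $j<k$.

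*Lemma 5:* Put $\gamma_0:=2^{-16}$. Ownership and carried checks can be chosen so that every check is carried by at most $DKB^D$ terminals and the following hold at every level $k$.

i) If $Y$ is a set of at most $\gamma_0R_k$ information rows, then at most $|Y|$ terminals own $K/4$ or more bits in rows of $Y$.

ii) Let $\mathcal S$ be a set of at least $\tau m_k$ terminals of level $k$. The fractions of $\mathcal Q_j$ not carried by $\mathcal S$, summed over $j<k$, total at most one.

*Proof:* See Appendix B. ∎

The scope of a terminal has three parts: its scope in the copy from Lemma 4, the entire rows in which it owns a message bit, and the bits of the column checks it carries. An assignment is admissible if the first part is admissible in that copy, the rows are inner codewords, and the carried checks hold.

The state of a terminal consists of its state in the copy and $K$ independent fair bits, called its *demands*. A link is on if its first part is on in the copy and the $K$ owned message bits equal the demands. States are independent across terminals.

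Scopes have at most $2d_0t+K\Lambda+2d_0KD=O(t)$ bits. Since $D\log B=O(t)$, every bit lies in $\exp(O(t))$ scopes. The conflict degree is therefore $\exp(O(t))$, and we take $t$ to be a small constant multiple of $\log\Delta$.

Give weight $B^{-k}$ to the links of level $k$. If $\epsilon_k$ is the expected fraction of level $k$ that is served, the weighted throughput is $\nu R\sum_k\epsilon_k$. By (1), it suffices to compare $\sum_k\epsilon_k$ under global and local policies.

*Global policy.* Write all demands into the messages of the information rows. Extend each message coordinate to a word of $\mathcal C_{2R_k}$, and encode every row with the inner code. By linearity, all column checks hold. Assign the bits of each copy optimally. Lemma 4 i) then gives

$$\sum_k\epsilon_k\ge D/2.\tag{17}$$

*Local policy.* Fix $\omega$ and an $r$-local policy in the stated range. Lemma 4 ii) gives

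$$\epsilon_k=O(\log^2t/t)\quad\text{for every } k.\tag{18}$$

Let $k^*$ be the largest level with $\epsilon_{k^*}\ge2\tau$. If there is none, then $\sum_k\epsilon_k\le2D\tau$ and (22) below holds at once.

By concentration, at least $\tau m_{k^*}$ terminals of level $k^*$ are served with probability $1-o(1)$. The assignment defined by the policy satisfies every check that they carry. Let $\gamma_j$ be the expected fraction of $\mathcal Q_j$ that it violates. By Lemma 5 ii),

$$\sum_{j<k^*}\gamma_j\le1+o(1).\tag{19}$$

Fix $j<k^*$. Apply Lemma 3 to each column of $\mathbf y_j$ and sum over the columns. Fixing a suitable value of the independent copy gives a deterministic array $\mathbf y^*$ with

$$\mathbb E|\mathbf y_j\oplus\mathbf y^*|\le(4/\delta)\gamma_jR_j\Lambda+o(R).$$

Let $Y$ be the set of information rows in which $\mathbf y_j$ and $\mathbf y^*$ differ in at least $\Lambda/8$ positions. Then

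$$\mathbb E|Y|\le(32/\delta)\gamma_jR_j+o(R).\tag{20}$$

We claim that

$$\epsilon_j\le O(\gamma_j\log^2t/t)+t^{-4}+o(1).\tag{21}$$

If $\mathbb E|Y|>\gamma_0R_j/2$, then (20) gives $\gamma_j=\Omega(1)$, and (21) follows from (18).

Otherwise, concentration gives $|Y|\le\gamma_0R_j$ with probability $1-o(1)$. Decode each information row of $\mathbf y^*$ to the message of a nearest inner codeword. These *reference messages* do not depend on the current states.

Suppose that a served terminal owns a bit in a row outside $Y$. That row of $\mathbf y_j$ is an inner codeword at distance less than $\Lambda/8$ from the corresponding row of $\mathbf y^*$. Its message is therefore the reference message. It follows that every served terminal of level $j$ satisfies one of two conditions:

- It owns at least $K/4$ bits in rows of $Y$.
- More than $3K/4$ of its demands agree with the reference messages.

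By Lemma 5 i), at most $|Y|$ terminals satisfy the first condition when $|Y|\le\gamma_0R_j$. By Hoeffding's inequality, the second has probability at most $\exp(-K/8)\le t^{-4}$. Hence

$$\epsilon_jm_j\le\mathbb E|Y|+t^{-4}m_j+o(R).$$

Since $R_j/m_j=1/\nu=O(\log^2t/t)$, the bound (20) gives (21).

Now sum over the levels. Use (19) and (21) for $k<k^*$, use (18) for $k=k^*$, and use $\epsilon_k<2\tau$ for $k>k^*$. For large $R$,

$$\sum_k\epsilon_k=O(\log^2t/t).\tag{22}$$

This bound is uniform in $\omega$. Comparing (17) and (22) gives

$$\rho_r=\Omega(Dt/\log^2t)=\Omega(t^2/\log^3t),$$

which is (7). ∎

## V. Conclusion

For conflict graphs with fading independent across terminals and slots, the worst-case price of $r$-hop CSI is $(\log\Delta)^{2+o(1)}$ for every fixed $r\ge1$. One exchange of short messages attains this order. For the sum throughput of independent unit rate on-off links, the best worst-case factor at a range independent of the network size is $(\log\Delta)^{1+o(1)}$, and carrier sensing attains it.

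Three gaps remain. The upper and lower bounds in each theorem differ by a factor $(\log\log\Delta)^2$. When all links fade independently, our results place the exponent for the entire region between one and two without determining it. Finally, our converses cover $r=0$, but our algorithms require at least one exchange.

## Appendix A
## Proof of Lemma 4

Both appendices use the following random map $\phi$ from a finite set $P$ to a finite set $Q$. Draw a uniform injection from $P$ into $Q\times\{1,\dots,\lceil|P|/|Q|\rceil\}$ and keep the first coordinate. Every point of $Q$ has at most $\lceil|P|/|Q|\rceil$ preimages. Since the injection samples without replacement, all $S\subseteq P$ and $Y\subseteq Q$ satisfy

$$\Pr[\phi(S)\subseteq Y]\le(|Y|/|Q|)^{|S|}.\tag{23}$$

We also use $\binom ab\le(3a/b)^b$.

Draw $t$ independent such maps from the $m$ groups to the $N/2$ checks of $\mathcal C_N$. A group *carries* its $t$ images. Its scope is the union of those checks, and an assignment is admissible if it satisfies them. Each check is carried by at most $t$ groups, which gives the stated degree bounds.

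Put $\beta:=2\log t/t$ and $u:=\lceil\beta N\rceil$. By (23), the probability that some $u$ groups all miss some $u$ checks is at most

$$(3/\beta)^{2u}(1-2u/N)^{tu}\le t^{2u}t^{-4u}<1.$$

Fix maps for which this does not happen. Then:

(P) Any $u$ groups together carry all but fewer than $u$ checks.

*Proof of i).* We combine a second moment estimate with concentration, as in [27]. Let $Z$ count the codewords whose restrictions are on for all $m$ groups. Then $\mathbb E[Z]=|\mathcal C_N|t^{-2m}\ge1$.

The difference of two distinct codewords has weight above $\delta N$. Applying the expansion property to a subset of its support shows that the support meets at least $\lfloor\delta N\rfloor\ge u$ checks. By (P), the two codewords agree on the scopes of fewer than $u$ groups. Hence

$$\mathbb E[Z^2]\le\mathbb E[Z]+t^{2u}\mathbb E[Z]^2\le2t^{2u}\mathbb E[Z]^2.$$

All groups can therefore be served with probability at least $t^{-2u}/2$.

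The maximum number of served groups changes by at most one when the state of one group changes. If its mean were below $m/2$, the bounded differences inequality [26] would bound the same probability by $\exp(-m/2)$. This is impossible for large $t$ and $m$, because $u\log t=O(m\log^3t/t)$.

*Proof of ii).* Since $u=O(m\log^2t/t)$, we may assume that $\mathbb E|\mathcal S|>2u$. Then $|\mathcal S|\ge u$ with probability $1-o(1)$. By (P), $\mathbf x$ violates at most $u+o(N)$ checks in expectation.

Lemma 3 gives a fixed word at expected distance at most $\eta N$ from $\mathbf x$, where $\eta:=5\beta/\delta\le1/2$. Subadditivity and concavity of entropy yield

$$H(\mathbf x)\le N\eta\log(3/\eta)\le\eta N\log t.$$

Let $A(\mathbf x,\mathbf h)$ count the groups for which $\mathbf x$ restricts to an on link, so that $|\mathcal S|\le A(\mathbf x,\mathbf h)$. If $\mathbf h'$ is an independent copy of $\mathbf h$, then

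$$\mathbb E[t^{A(\mathbf x,\mathbf h')}]\le(1+1/t)^m\le\exp(m/t).$$

The variational formula for relative entropy [26] gives

$$\mathbb E[A(\mathbf x,\mathbf h)]\log t\le I(\mathbf x;\mathbf h)+\log\mathbb E[t^{A(\mathbf x,\mathbf h')}]\le H(\mathbf x)+m/t.$$

Hence $\mathbb E|\mathcal S|\le\eta N+m/t=O(m\log^2t/t)$. ∎

## Appendix B
## Proof of Lemma 5

The two parts concern separate choices, which can be made one level at a time.

*Proof of i).* Divide every message into $K$ segments of $\nu$ bits. For each $j\le K$, draw an independent uniform bijection from the $\nu R_k$ terminals to the bits of the $j$th segments of the information rows. This defines ownership. The row assigned by each bijection satisfies (23).

If i) fails, there are $y$ rows and $y$ terminals, with $1\le y\le\gamma_0R_k$, such that each terminal is mapped into those rows by at least $K/4$ of the bijections. For a given $y$, the probability of this event is at most

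$$\binom{R_k}y\binom{\nu R_k}y2^{Ky}\Big(\frac y{R_k}\Big)^{Ky/4}\le\big[9\nu2^K\gamma_0^{K/4-2}\big]^y=\big[9\cdot2^{32}\nu\,2^{-3K}\big]^y.$$

For large $t$, the last bracket is below $1/3$. The sum over $y$ is therefore below one.

*Proof of ii).* For every $j<k$, draw $K$ independent random maps, as in Appendix A, from the terminals of level $k$ to $\mathcal Q_j$. Each terminal carries its images. Every map has fibers of size at most $B^D$, which gives the stated bound on the number of carriers.

It suffices to consider sets $\mathcal S$ of size $u:=\lceil\tau m_k\rceil$. Fix such a set, and fix subsets $U_j\subseteq\mathcal Q_j$ whose densities sum to more than one. By (23), the probability that $\mathcal S$ carries no check in any $U_j$ is at most $\exp(-Ku)$.

There are at most $(3/\tau)^u$ choices of $\mathcal S$. There are at most $2^u$ choices of the sets $U_j$, because

$$\sum_{j<k}|\mathcal Q_j|=8K\sum_{j<k}m_j\le16Km_k/B\le u.$$

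The total failure probability is at most $[6t^3\exp(-K)]^u<1$. ∎
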